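\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Event-based simulation of dense or noisy random integrate-and-fire networks\\ in time nearly linear in the number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Event-based schemes such as that of Carnevale and Hines leave a neuron alone while it is certain not to fire, but they still deliver every spike to every target. The resulting cost, proportional to the number of synapses, is commonly regarded as optimal. We show that it can be avoided for random connectivity. We consider $N$ current-based leaky integrate-and-fire neurons in a fixed number of populations, with independent static weights, multi-exponential synaptic currents, a positive delay for each pair of populations and a refractory period. Spike times lie on a clock of arbitrarily fine resolution $h$. We sample all spike trains over a duration $T$, to within total variation distance $\delta$ of their joint distribution, in $N\,{\rm poly}(T,L)$ operations on real numbers. Here $L$ is the logarithm of $N/h\delta$ and of the parameter sizes. The result holds for dense random graphs with normally distributed synaptic strengths and arbitrarily weak membrane noise. For currents of constant sign, and barring near ties with the threshold, this noise can be dropped. The result also holds for arbitrary bounded weights if the noise exceeds the largest weight by a factor ${\rm poly}(T,L)$, and for balanced networks of any in-degree with fixed noise. The exponents are large, so the gain is an asymptotic one.
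\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A cortical neuron fires a few times per second, and each of its spikes reaches thousands of other cells. In the integrate-and-fire model the effect of a spike on one of these cells is simple: a synaptic current is switched on, charges a leaky membrane and may help to bring it to threshold. Because the subthreshold dynamics can be solved exactly, a network of such neurons can be advanced from event to event without numerical integration.

The scheme of Carnevale and Hines \cite{Hines} does this with two kinds of events. Synaptic events carry spikes to their targets. Self-events wake a neuron at a time that is guaranteed not to lie beyond its next threshold crossing. Van Elburg and van Ooyen \cite{Elburg} proved this guarantee whenever excitation decays faster than inhibition. They expected the scheme to be efficient in networks with irregular firing order, for instance under mild noise, and left the analysis of its efficiency open. Other methods locate threshold crossings for more general time constants \cite{Brette,DHaene,Krishnan}. All of them process every synaptic event.

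With $N$ neurons and $K$ synapses per neuron this takes of order $NK$ operations per unit of time. The review by Brette et al.\ \cite{Review} takes this count as the minimum that algorithm design should aim for. It is a heavy one, because $K$ is about $10^4$ in cortex. Later improvements have left it in place. SparseProp \cite{Engelken} needs $O(K\log N)$ operations per spike, and procedural connectivity \cite{Knight} saves the storage of the synapses but not the delivery of events. Simulation by Kalikow decomposition \cite{Phi} does skip inputs, but it applies to neurons defined by a firing intensity and not by a threshold.

In many models, however, the weights are not data but random numbers \cite{Vreeswijk,Brunel}, and only the spike trains are wanted. The closest earlier result exploits this. Lu's Householder Dice \cite{Lu} simulates $n$ successive products with a Gaussian or Haar matrix in $O(Nn^2)$ operations without generating the matrix. A spiking network on a clock of resolution $h$ needs $n=T/h$ products, so the gain is lost at $h\approx N^{-1/2}$, long before the clock resolves the order of the spikes. The method also rests on rotational invariance, which a random graph does not have.

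Our aim is a scheme that has only self-events. For dense random graphs with normal strengths, and for arbitrary bounded weights with sufficient noise, it samples the spike trains of the finite network at a cost per neuron that is polynomial in the duration and in the logarithms of the network size, the clock resolution and the error (theorem~\ref{thm:main}). For fixed duration this is optimal up to logarithmic factors. No assumption is made on the order of the time constants or on the dynamical state of the network.

We proceed in four stages. First we define the model and the scheme. Second we give a physical account of why the scheme works. Third we prove that a neuron needs only a few readings of its own state to find its spikes. Fourth we show that these readings can be drawn without drawing the weights. Several known techniques enter. Adaptive bisection has been used for first passage times of single Gaussian processes \cite{Taillefumier,Walter}, and rejection from a normal approximation has been used to generate sums of random variables \cite{Devroye}. We also use the Poisson estimator \cite{Wagner,Beskos}, kinetic tournaments \cite{Basch}, range trees \cite{Bentley}, and a determinant argument of the kind used in outlier removal \cite{Dunagan}.

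\section{Model and integration scheme}
\label{sec:scheme}
The neuron is that of \cite{Hines,Elburg}, with more general synaptic currents, a constant drive, a refractory period and a noise current.

\subsection{Randomly connected integrate-and-fire network}
\label{sec:model}
The $N$ neurons are divided over a fixed number of populations. We describe one postsynaptic population and suppress its label; the others are treated in the same way and may have their own parameters. The population of a presynaptic neuron $j$ is $\alpha=\alpha(j)$. Below threshold,
\begin{equation}
dm_i=\Big(-k_m(m_i-m_\infty)+\sum_{j=1}^N W_{ij}\sum_{s\in S_j}g_\alpha(t-s)\Big)dt+\eta\,dB_i .
\label{eq:model}
\end{equation}
The $B_i$ are independent Brownian motions. The set $S_j$ contains the arrival times of the spikes of $j$, which are its firing times plus a delay $d_\alpha$. The synaptic current $g_\alpha(u)$ vanishes for $u<0$, and for $u\ge0$ it is a nonzero sum $\sum_l c_{\alpha l}e^{-k_lu}$. The rates $k_m,k_l$ are positive and distinct.

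Multiples of $h$ are called ticks, and the delays and the refractory period $\tau_r$ are such multiples. Neuron $i$ fires at the first tick $t>r_i$ with $m_i(t)\ge1$, after which $m_i$ is held at $0$ until the new release time $r_i=t+\tau_r$. Initially $r_i=0$, there are no currents, and the $m_i(0)$ are arbitrary given numbers. A \emph{raster} is a collection of $N$ spike trains on $[0,T]$ that respect the refractory period.

We choose the unit of time so short that $d_\alpha,\tau_r\ge1$ and no $g_\alpha$ has a zero in $(0,1]$. Adjusting it by at most a factor two, we take $1/h$ to be a power of two. We take $T$ to be an integer. After moving signs into the weights, $g_\alpha>0$ on $(0,1]$.

The weights are independent and constant in time. Their distribution depends only on the two populations, and its variance is $\sigma_\alpha^2$. We treat two cases, each with a scale $w>0$.
\begin{itemize}
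\item[(D)] \emph{Dense graphs.} $W_{ij}=wA_{ij}J_{ij}$. The connection bit $A_{ij}$ is $1$ with probability $p_\alpha\in(0,1]$ and $0$ otherwise. The strength $J_{ij}$ is independent of it and normal, with mean $\mu_\alpha$ and standard deviation $\lambda_\alpha>0$. The numbers $p_\alpha,\mu_\alpha,\lambda_\alpha$ are fixed.
\item[(S)] \emph{Small synapses.} $|W_{ij}|\le w$. The distributions are otherwise arbitrary and may depend on $N$, so the graph may be sparse and obey Dale's law. They are given by their means, variances and Laplace transforms.
\end{itemize}
Positive constants $c,C$ may change from line to line. They depend only on the number of populations, on $k_m$ and the $g_\alpha$, and in case (D) on $p_\alpha,\mu_\alpha,\lambda_\alpha$. In case (D) we have $cw\le\sigma_\alpha\le Cw$.

Given an error $\delta$, let $L$ be larger than a suitable constant and such that
\begin{equation}
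N,\ T,\ 1/h,\ 1/\delta,\ w,\ \eta,\ 1/\eta,\ |m_\infty|,\ |m_i(0)|\ \le\ e^L,
\qquad\text{and put}\quad \Lambda=TL .
\label{eq:L}
\end{equation}
One operation is an arithmetic operation or comparison of real numbers, a memory access, an evaluation of an elementary function or of a Laplace transform in (S), or a draw of a uniform random number.

The postsynaptic potential is a sum of double exponentials,
\begin{equation}
\kappa_\alpha(u)=\sum_l c_{\alpha l}f_l(u),\qquad f_l(u)=\frac{e^{-k_mu}-e^{-k_lu}}{k_l-k_m}\qquad(u\ge0),
\end{equation}
and is zero for $u<0$. The generalized Carnevale-Hines lemma \cite{Elburg} says that $f_l(u)$ decreases in each of its rates, which gives $0\le f_l(u)\le u$. Since $\kappa_\alpha$ is analytic, zero at $0$ and positive on $(0,1]$, there is an integer $\nu_\alpha\ge1$ with
\begin{equation}
cu^{\nu_\alpha}\le\kappa_\alpha(u)\le Cu^{\nu_\alpha}\qquad(0\le u\le1).
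\label{eq:kappa}
\end{equation}

Let $V_i$ be the solution of equation~(\ref{eq:model}) without resets, and let
$y_{il}(t)=\sum_jW_{ij}c_{\alpha l}\sum_{s\in S_j,\,s\le t}e^{-k_l(t-s)}$ be the amplitudes of the currents. For $t=t_0+u$ with $u\geq 0$,
\begin{eqnarray}
V_i(t)&=&m_\infty+(V_i(t_0)-m_\infty)e^{-k_mu}+\sum_l y_{il}(t_0)f_l(u)\nonumber\\
&&+\sum_jW_{ij}\sum_{s\in S_j,\,s>t_0}\kappa_\alpha(t-s)+\eta\int_{t_0}^te^{-k_m(t-s)}dB_i(s).
\label{eq:exact}
\end{eqnarray}
From its release until its next spike, the potential $m_i$ equals
\begin{equation}
F_i(t)=V_i(t)-e^{-k_m(t-r_i)}V_i(r_i),
\label{eq:F}
\end{equation}
where the last term is absent before the first spike.

\subsection{An integration scheme without synaptic events}
\label{sec:algorithm}
The scheme treats the windows $(n,n+1]$ in succession. Because of the delays, all arrivals in a window are known at its start. Because of the refractory period, each neuron contributes at most one of these arrivals and fires at most once in the window. Within a window we keep $r_i$ fixed and put $F_i(t)=-\infty$ for $t\le r_i$. The task is to find the first tick with $F_i\ge1$, if there is one.

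A \emph{reading} of neuron $i$ is one of the numbers $V_i(t)$ or $y_{il}(t)+\eta Z_{ilt}$ at a tick $t>0$. The $Z_{ilt}$ are independent standard normal variables that belong to the scheme and do not affect the network. At $t=0$ the state is known, and a repeated reading is looked up. Readings take the place of self-events. How their values are obtained is the subject of sections~\ref{sec:density} to \ref{sec:proof}.

Repeated halving of a window gives intervals $I=(t_0,t_0+\Delta]$ with $\Delta=1,\frac12,\dots,h$. On such an interval we form a prediction $\hat F_i$ from equations~(\ref{eq:exact}) and (\ref{eq:F}). We insert the readings at $t_0$, replace the weights of the arrivals in $I$ by their means, and drop the noise integral. If $n_\alpha(I)$ is the number of neurons of population $\alpha$ with an arrival time in $I$, we define a scale and a margin by
\begin{equation}
\epsilon(I)=\max\Big\{\eta\sqrt\Delta,\ \max_\alpha\sigma_\alpha\sqrt{n_\alpha(I)}\,\Delta^{\nu_\alpha}\Big\},\qquad\gamma(I)=\beta\epsilon(I),
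\label{eq:margin}
\end{equation}
where $\beta$ is a sufficiently large constant times $\Lambda$. Maxima over an interval are always taken over its ticks. For neuron $i$ the interval is \emph{clear} if $\max_I\hat F_i<1-\gamma(I)$, \emph{sure} if $\max_I\hat F_i\ge1+\gamma(I)$, and \emph{open} otherwise.

Each neuron starts with a list that contains only the window, and reads $V_i(r_i)$ if $r_i$ lies in it. All neurons then go through the following steps for $\Delta=1,\frac12,\dots,h$.
\begin{enumerate}
\item Take the readings at the left end of each listed interval.
\item Classify the listed intervals.
\item Delete the clear intervals, and all intervals after the first sure one.
\item If $\Delta>h$, replace each remaining interval by its halves. If $\Delta=h$, read $V_i$ at the remaining ticks and fire at the first one with $F_i\ge1$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Consider the network of section~\ref{sec:model}, either in case {\rm(D)} with any $\eta>0$, or in case {\rm(S)} with $\eta\ge w\Lambda^{80}$. There is a randomized algorithm that uses at most $N\Lambda^C$ operations and returns a raster whose distribution is within total variation distance $\delta$ of that of the network.
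\end{theorem}

The distribution meant here is the joint distribution of all $N$ spike trains under the randomness of weights and noise. It includes all finite-size fluctuations and all correlations caused by the fixed wiring. Corollaries~\ref{cor:noisefree} and \ref{cor:balanced} extend the theorem to dense networks without noise and to balanced networks of any in-degree.

\section{The cost does not depend on the number of synapses}
\label{sec:analysis}
The proof has two parts. Sections~\ref{sec:safe} to \ref{sec:sweep} show that the scheme is correct and fast when it is supplied with true readings. Sections~\ref{sec:density} to \ref{sec:proof} show how to supply them. We begin with an informal account, on which the proof does not rely.

\subsection{Why can synaptic events be skipped? A physical analysis}
Take exponential currents and $K$ inputs of size $K^{-1/2}$. During a time $\Delta$ about $K\Delta$ events arrive. Their mean effect is the same for a whole population and has to be computed only once. The deviation from the mean is of order $\Delta^{1/2}$ in the current and $\Delta^{3/2}$ in the potential. A trajectory that meets the threshold with finite slope moves by order $\Delta$ in this time, which is more than the uncertainty. So only one or two intervals survive each halving.

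A trajectory might instead hover just below threshold. But the fluctuations that make an interval open are also able to carry the neuron across. A long run of near misses without a hit is therefore unlikely, whatever the network does.

Each neuron thus learns only a few linear combinations of its weights. If no single synapse matters much to them, their joint density is close to normal. The remaining difference cannot be ignored, since it accumulates over $N$ neurons. It can, however, be estimated from a few randomly chosen presynaptic spike trains and then removed by rejection. In case (S) the noise ensures that no single synapse matters much. In case (D) we look up whether the few synapses that do matter exist.

\subsection{Spikes are not missed}
\label{sec:safe}
We call an event \emph{exceptional} if its probability is at most $e^{-2L}$. Let $\omega_i$ collect the variables private to neuron $i$: its incoming weights (in case (D) their bits and strengths), $B_i$ and the $Z_{ilt}$. In a recurrent network the raster depends on $\omega_i$. The first lemma deals with this dependence.

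\begin{lemma}
\label{lem:force}
Suppose that a property of a raster and $\omega_i$ fails with probability at most $P$ for every fixed raster. Then it fails for the true raster with probability at most $e^{2\Lambda}P$.
\end{lemma}
\begin{proof}
Neuron $i$ has at most $(1+1/h)^T\le e^{2\Lambda}$ possible spike trains. For each of them, force neuron $i$ to emit that train and let the other neurons evolve. The resulting raster is independent of $\omega_i$, and the true raster is one of these rasters.
\end{proof}

We need two tail bounds. In both cases a weight $W$ with variance $\sigma^2$ satisfies
\begin{equation}
\varphi(z):=\E e^{z(W-\E W)}=e^{\sigma^2z^2/2+\psi(z)},\qquad|\psi(z)|\le C\sigma^2w|z|^3\qquad(z\in\mathbb C,\ |z|\le c/w).
\label{eq:psi}
\end{equation}
In case (S) this follows by Taylor expansion, and in case (D) by rescaling a fixed distribution. Let $Y$ be a sum of terms $a_j(W_{ij}-\E W_{ij})$ and an independent centered normal variable, with ${\rm Var}\,Y\le C$ and $w|a_j|\le C$. Then equation~(\ref{eq:psi}) gives $\E e^{\pm cY}\le C$, and so
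\begin{equation}
\Prob(|Y|>z)\le Ce^{-cz}.
\label{eq:tail}
\end{equation}
Next, suppose that the expected number of further occurrences of some event is at most $M\ge1$, whatever the past. Applying Markov's inequality after every $\lceil2M\rceil$ occurrences gives
\begin{equation}
\Prob(\text{more than }zM\text{ occurrences})\le Ce^{-cz}.
\label{eq:repeat}
\end{equation}

\begin{lemma}
\label{lem:safe}
Outside an exceptional event, $|F_i(t)-\hat F_i(t)|\le\gamma(I)$ for all neurons $i$, all intervals $I$ and all ticks $t>r_i$ in $I$. The scheme with true readings then returns the true raster.
\end{lemma}
\begin{proof}
Fix a raster. The error consists of the terms $(W_{ij}-\E W_{ij})\kappa_\alpha(t-s)$ for the arrivals in $I$, which belong to distinct $j$, together with the noise integral and $-\eta\sum_lZ_{ilt_0}f_l(t-t_0)$. Its variance is at most $C\epsilon(I)^2$. For each of these arrivals $w\kappa_\alpha(t-s)\le C\epsilon(I)$, because $w\le C\sigma_\alpha$ in case (D) and $w\le\eta$ in case (S). By equation~(\ref{eq:tail}) the margin is exceeded with probability at most $Ce^{-c\beta}$. Lemma~\ref{lem:force} and a sum over the at most $e^{CL}$ triples $(i,I,t)$ prove the first claim.

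When the margins hold, a clear interval contains no tick with $F_i\ge1$ and a sure interval contains one. The first such tick is therefore never deleted. The second claim follows by induction over the windows.
\end{proof}

\subsection{Near misses do not repeat without a hit}
\label{sec:near}
The \emph{source} of an interval is the noise or the population that attains the maximum in equation~(\ref{eq:margin}), with ties broken in a fixed way. A \emph{class} consists of intervals of one window that have the same length, the same source, and $\epsilon_0\le\epsilon(I)<2\epsilon_0$ for the same power of two $\epsilon_0$. For a given length and source, $\epsilon(I)$ varies by at most a factor $\sqrt N$. A window thus has at most $CL^2$ classes.

\begin{lemma}[Near-miss lemma]
\label{lem:near}
Fix a raster and intervals $I_1<\dots<I_M$ of one class. Let $t_*$ lie between the start of their window and the start of $I_1$. For an arbitrary deterministic function $F_0$ with values in $[-\infty,\infty)$, put
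\begin{equation}
F(t)=F_0(t)+\sum_jW_{ij}\sum_{s\in S_j,\,s>t_*}\kappa_\alpha(t-s)+\eta\int_{t_*}^te^{-k_m(t-s)}dB_i(s).
\label{eq:Fgeneral}
\end{equation}
Call an interval near if the maximum of $F$ on it is at least $1-5\beta\epsilon_0$, and high if it is at least $1+5\beta\epsilon_0$. The probability that more than $z\beta^2L^2$ near intervals precede the first high one is at most $Ce^{-cz}$.
\end{lemma}
\begin{proof}
Let $H$ be the index of the first high interval, with $H=\infty$ if there is none. Fix integers $b\geq L^2$ and $a\ge b+2$. We perturb the source during $I_{a-b-1},\dots,I_{a-2}$ so that two conditions hold. First, the likelihood ratio $\mathcal L$ of the perturbed distribution satisfies $\E\mathcal L^L\le e$. Second, under a coupling, $F$ is unchanged before $I_{a-b-1}$ and rises by at least $c\sqrt b\,\epsilon_0/L$ throughout $I_a$, except with probability $e^{-L}$.

If the source is the noise, we add a drift $1/(L\sqrt{b\Delta})$ to $B_i$ on these intervals. This drift has $L^2$ norm $1/L$, which gives the first condition. It raises $F$ on $I_a$ by at least $e^{-k_m}\eta\sqrt{b\Delta}/L$, which gives the second.

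If the source is population $\alpha$, let $n\ge b$ be the number of its arrivals in these intervals. Then $\sigma_\alpha\sqrt n\,\Delta^{\nu_\alpha}\ge\sqrt b\,\epsilon_0$. Each arrival precedes $I_a$ by at least $\Delta$. By equation~(\ref{eq:kappa}) it is therefore enough to increase these $n$ weights by nonnegative amounts with sum at least $c\sigma_\alpha\sqrt n/L$.

In case (D) we add $\lambda_\alpha/(L\sqrt n)$ to each strength. This is again a Gaussian shift of norm $1/L$. Except with probability $e^{-p_\alpha n/8}\le e^{-L}$, at least $p_\alpha n/2$ of the connections exist, and the sum of the weights rises as required.

In case (S) we multiply the distribution of each weight by $1+\theta(W-\E W)$, where $\theta=1/(L\sigma_\alpha\sqrt n)$. Since $\alpha$ is the source, $\sigma_\alpha\sqrt n\ge\eta\ge w\Lambda^{80}$. The factor is thus positive, and $\E\mathcal L^L\le\varphi(L\theta)^n\le e$ by equation~(\ref{eq:psi}). The factor increases with $W$, so there is a monotone coupling. Its increments are independent, lie in $[0,2w]$, and have total mean $\sigma_\alpha\sqrt n/L$. By the Chernoff bound their sum falls below half of this with probability at most $\exp(-\sigma_\alpha\sqrt n/16Lw)\le e^{-L}$.

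Now take $b=\lceil C\beta^2L^2\rceil$, so that the rise is at least $10\beta\epsilon_0$. If $I_a$ is near and $a<H$, then after a successful perturbation $a-b-1\le H\le a$. By H\"older's inequality, an event of probability $P$ has perturbed probability at most $e^{1/L}P^{1-1/L}\le C(P+e^{-L})$. Hence
\begin{equation}
\Prob(I_a\text{ is near},\ a<H)\le C\,\Prob(a-b-1\le H\le a)+Ce^{-L}.
\end{equation}
We sum over $a$ and use $M\le1/h\le e^L$. The expected number of near intervals before the first high one is then at most $Cb$, for every $F_0$.

Finally, condition on the noise and on the weights of the arrivals from $t_*$ to the end of some $I_a$. The remainder of $F$ again has the form~(\ref{eq:Fgeneral}), because no presynaptic neuron arrives twice in a window. Equation~(\ref{eq:repeat}) completes the proof.
\end{proof}

\begin{corollary}
\label{cor:readings}
Outside a bounded number of exceptional events, the scheme with true readings takes at most $Q:=\Lambda^8$ readings of each neuron, and each neuron lists at most $Q$ intervals.
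\end{corollary}
\begin{proof}
Assume the conclusion of lemma~\ref{lem:safe}, and let $I$ be an open interval that survives step 3. Then $1-2\gamma(I)\le\max_IF_i<1+2\gamma(I)$.

Every earlier interval $I'$ of the same length in the window has $\max_{I'}F_i<1+2\gamma(I')$. Otherwise no interval containing $I'$ is clear. Nor can one have been deleted for following a sure interval, since $I$ would then have been lost as well. So $I'$ would be listed and sure, and $I$ would be deleted.

In a window, $F_i$ has the form~(\ref{eq:Fgeneral}) with $t_*$ at the start of the window. On the ticks after $r_i$, the function $F_0$ is $m_\infty$ plus a combination of $e^{-k_m(t-t_*)}$ and the $e^{-k_l(t-t_*)}$. Its coefficients are random, so we discretize them. Outside an exceptional event all weights, and all noise integrals between ticks, are at most $e^{CL}$ in size, and then so are the coefficients. We round them to a fixed grid of $e^{CL}$ values, fine enough to change $F_i$ by at most $\eta\sqrt h\le\beta\epsilon_0$. After rounding, every surviving open interval is near and precedes the first high interval of its class.

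We now apply lemma~\ref{lem:near} with $z=C\Lambda$ to all classes and all rounded coefficients, and then lemma~\ref{lem:force} to all neurons. Outside an exceptional event at most $C\Lambda^3L^2$ open intervals survive in each class. At most one sure interval survives for each length and window. There are $T$ windows with $CL^2$ classes each, so the numbers of listed intervals and of readings are at most $C\Lambda^4L^3\le\Lambda^8$.
\end{proof}

\subsection{A population can be tested in one sweep}
\label{sec:sweep}
The prediction contains the mean effect of up to $N$ arrivals, so step 2 cannot be carried out for each neuron separately.

\begin{lemma}
\label{lem:sweep}
If $N_I\geq 1$ neurons of one population list the interval $I$, then it can be classified for all of them in $(N_I+\sum_\alpha n_\alpha(I))L^C$ operations.
\end{lemma}
\begin{proof}
We have $\hat F_i=M_I+E_i$. The mean input $M_I$ is common to these neurons and is an exponential sum between successive arrivals. Each $E_i$ is an exponential sum. All these sums have a bounded number of terms.

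Such a sum divides the ticks into a bounded number of runs of constant sign, and the runs can be found in $CL$ operations. To see this, divide by one of the exponentials and take first differences, which removes a term. By induction we obtain the runs on which the quotient is monotone, and on each of these we bisect.

For each of the two levels $1\pm\gamma(I)$ we sweep through $I$ with a kinetic tournament \cite{Basch}. A neuron enters at its first tick after $r_i$ and leaves when $\hat F_i$ reaches the level. The neurons are the leaves of a balanced binary tree. Each node stores its leader, the present leaf below it with the largest $E_i$, with ties broken by index. It also stores the next tick at which the leaders of its children change order. Changes at the same tick are processed from the leaves upward. Between arrivals and changes at the root, the largest prediction is a single exponential sum, so the next departure can be found.

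Every entry, departure, arrival or change of leader costs $L^C$ operations. Consider the successive leaders of a node with $n$ leaves. Each neuron is present during one stretch of time, and two neurons change order a bounded number of times. Alternating subsequences $i\dots i'\dots i\dots i'\dots$ therefore have bounded length. A sequence on $n$ symbols with this property and without immediate repetitions has length $O(n\log 2n)$, by the bound on Davenport-Schinzel sequences \cite{Szemeredi}. Summing over the nodes proves the lemma.
\end{proof}

For each window and length we have $\sum_I\sum_\alpha n_\alpha(I)\le N$. Together with corollary~\ref{cor:readings}, this shows that the scheme uses $N\Lambda^C$ operations apart from the readings.

\subsection{The density of the readings can be estimated without the weights}
\label{sec:density}
We fix a raster, a neuron, whose index we drop, and a list of $q\le Q$ distinct readings. The vector of their values is
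\begin{equation}
Y=\text{constant}+\sum_jW_ju_j+\text{normal noise}.
\end{equation}
The vectors $u_j\in\mathbb R^q$ are determined by the arrivals up to the times of the readings. The noise has an explicit nonsingular covariance $\Sigma_0$, and
\begin{equation}
(\xi\cdot u_j)^2\le CQ\,\eta^{-2}\,\xi^{\top}\Sigma_0\xi\qquad(\xi\in\mathbb R^q).
\label{eq:CM}
\end{equation}
Indeed, the total current $\sum_sg_\alpha(t-s)$ of one presynaptic neuron is bounded, since its spikes are more than one unit apart. Its squared $L^2$ norm is thus at most $CT$. It enters $V$ through the same filter as $dB$, so for readings of $V$ the bound follows from the Cauchy-Schwarz inequality and the It\^o isometry. The other entries of $u_j$ are bounded, and each has its own noise of variance $\eta^2$.

In case (D) we will reveal some of the bits $A_j$, but never the strengths. Bits with $p_\alpha=1$ count as revealed from the start. The other indices are \emph{hidden}; in case (S) all indices are hidden. Given the revealed bits, let $\Sigma=RR^{\top}$ be the covariance of $Y$, with $R$ lower triangular, and put
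\begin{equation}
X=R^{-1}(Y-\E Y),\qquad v_j=R^{-1}u_j,\qquad\rho=Q^{-9}.
\end{equation}
By equation~(\ref{eq:CM}), $\Sigma_0\preceq\Sigma\preceq e^{CL}\Sigma_0$. We call the list \emph{light} if $w|v_j|\le\rho$ for all hidden $j$. In case (S) every list is light, by equation~(\ref{eq:CM}) and $\eta\ge wQ^{10}$.

These quantities can be computed without visiting all $j$. An entry of $\sum_ju_ju_j^{\top}$, taken over a range of indices within one population, is a combination of a bounded number of sums
\begin{equation}
\sum_j\ \sum_{s\in S_j,\,s\le t}\ \sum_{s'\in S_j,\,s'\le t'}e^{ks+k's'} .
\end{equation}
Each is the total weight in a box of at most $NT^2$ weighted points $(j,s,s')$. A range tree \cite{Bentley} is built in $NT^2L^C$ operations and returns such a sum in $L^C$ operations. The sums $\sum_ju_j$ are handled in the same way. We rebuild these trees once per window, and all neurons share them. Indices that a neuron has revealed individually, of which there will be at most $\Lambda^C$, are corrected for one at a time. Hence $\E Y$, $\Sigma$, and the sum of any quadratic form in $u_j$ over the hidden indices of a range, each cost $\Lambda^C$ operations.

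\begin{lemma}
\label{lem:density}
Let the list be light, and write the density of $X$ as $G(x)U(x)$, where $G$ is the standard normal density. For $|x|\le2Q^2$ one can draw, in $\Lambda^C$ operations, a random number $\hat U\in[\frac12,\frac32]$ with $|\E\hat U-U(x)|\le e^{-Q}$.
\end{lemma}
\begin{proof}
For $\zeta\in\mathbb C^q$ put $\Phi(\zeta)=\E e^{\zeta\cdot X}$ and $\Theta(\zeta)=\Phi(\zeta)e^{-\zeta\cdot\zeta/2}$. Fourier inversion of $\xi\mapsto\Phi(x+i\xi)$ at the point $x$ gives
\begin{equation}
U(x)=\int\Theta(x+i\xi)\,G(\xi)\,d\xi .
\label{eq:inversion}
\end{equation}
For hidden $j$ let $\pi_j=\sigma_\alpha^2|v_j|^2/q$, so that $\sum_j\pi_j\le1$. All other contributions to $X$ are normal. Equation~(\ref{eq:psi}) therefore gives, for $|\zeta|\le3Q^2$,
\begin{equation}
\Theta(\zeta)=\exp\sum_{j\ \rm hidden}\psi_\alpha(\zeta\cdot v_j),\qquad|\psi_\alpha(\zeta\cdot v_j)|\le C\rho Q^7\pi_j=CQ^{-2}\pi_j .
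\label{eq:Theta}
\end{equation}

We first show that $|\xi|>Q$ contributes little to equation~(\ref{eq:inversion}). Let $\Gamma$ be the covariance of the normal contributions to $X$. Then $\Gamma\succeq e^{-CL}\mathbf 1$ and $\Gamma+\sum_{\rm hidden}\sigma_\alpha^2v_jv_j^{\top}=\mathbf 1$. We claim that
\begin{equation}
|\Phi(x+i\xi)|\le\Phi(x)\exp\big(-cQ^2-\tfrac14\xi^{\top}\Gamma\xi\big)\qquad(|\xi|>Q).
\label{eq:decay}
\end{equation}
The ratio $|\Phi(x+i\xi)|/\Phi(x)$ equals $e^{-\xi^{\top}\Gamma\xi/2}\prod_j|\chi_j(\xi\cdot v_j)|$. Here $\chi_j$ is the characteristic function of the hidden weight $W_j$ after exponential tilting by $x\cdot v_j$. The tilt is small, as $w|x\cdot v_j|\le2Q^{-7}$.

In case (D) the tilted weight is normal with standard deviation $w\lambda_\alpha$ with probability at least $p_\alpha/2$, and is zero otherwise. Hence $|\chi_j(z)|\le\exp(-c\min(1,w^2z^2))$. The function $\frac14\xi^{\top}\Gamma\xi+c\sum_j\min(1,w^2(\xi\cdot v_j)^2)$ increases along rays. At $|\xi|=Q$ no minimum is saturated, so the function is at least $cQ^2$ there. This proves equation~(\ref{eq:decay}).

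In case (S) the claim is immediate if $\xi^{\top}\Gamma\xi\ge Q^2$. Otherwise equation~(\ref{eq:CM}) gives $w|\xi\cdot v_j|\le\rho Q$ for all $j$. By equation~(\ref{eq:psi}) and Cauchy's estimate, $(\log\varphi)''(z)=\sigma_\alpha^2(1+O(w|z|))$ near zero. It follows that $|\chi_j(\xi\cdot v_j)|\le\exp(-\sigma_\alpha^2(\xi\cdot v_j)^2/4)$. The total exponent is then at least $\frac14|\xi|^2+\frac14\xi^{\top}\Gamma\xi$, which proves equation~(\ref{eq:decay}) in this case too.

The contribution of $|\xi|>Q$ is consequently at most
\begin{equation}
\Theta(x)\,e^{-cQ^2}2^{q/2}(\det\Gamma)^{-1/2}\le e^{-cQ^2+CQL}\le e^{-2Q}.
\end{equation}

For the remaining part we use the Poisson estimator \cite{Wagner,Beskos}. Draw a standard normal $\xi$. Draw a Poisson number $n$ with mean $\sum_j\pi_j$, and independent hidden indices $j_1,\dots,j_n$ with probabilities proportional to $\pi_j$. An index is found by repeatedly halving the range of indices, using the range sums above. Set
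\begin{equation}
\hat U={\rm Re}\prod_{a=1}^n\Big(1+\frac{\psi_{\alpha(j_a)}((x+i\xi)\cdot v_{j_a})}{\pi_{j_a}}\Big),
\end{equation}
except that $\hat U=1$ if $|\xi|>Q$ or $n>Q$. By equation~(\ref{eq:Theta}), $|\hat U-1|\le C/Q$. For fixed $|\xi|\le Q$ the product without the cutoff on $n$ has mean $\Theta(x+i\xi)$. That cutoff changes the mean by at most $\sum_{n>Q}(2^n+1)/n!\le e^{-2Q}$. Finally $\Prob(|\xi|>Q)\le e^{-2Q}$, and the lemma follows.
\end{proof}

\subsection{Few connections have to be revealed}
\label{sec:reveal}
In case (D) the noise may be far smaller than a single synapse, and a list need not be light. We make it light by revealing bits. Let $\bar A_j=A_j$ for revealed $j$ and $\bar A_j=p_\alpha$ for hidden $j$, and define
\begin{equation}
\tilde\Sigma=\Sigma_0+\sum_j\bar A_jw^2\lambda_\alpha^2u_ju_j^{\top},\qquad\ell_j=w^2u_j^{\top}\tilde\Sigma^{-1}u_j .
\end{equation}
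Since $\tilde\Sigma\preceq\Sigma$, we have $w^2|v_j|^2\le\ell_j$.

The rule is as follows. Before the $q$th reading is taken, compute $\ell_j$ for the list that includes this reading. While some hidden index has $\ell_j>\rho^2/4$, reveal the bit of the smallest such index and recompute. When the rule stops, the list is light.

The hidden $\ell_j$ sum to at most $Cq$. To find the required index we halve the range of indices repeatedly and keep only the ranges whose sum exceeds $\rho^2/4$. At most $Cq/\rho^2$ ranges remain at each depth, so the search costs $\Lambda^C$ operations.

\begin{lemma}
\label{lem:reveal}
Fix a raster and a list of at most $Q$ readings, and draw the bits from their distribution. With probability at least $1-e^{-Q^2}$ the following holds for every $q$. At most $Q^{40}$ bits are revealed for the $q$th reading. While this happens, all hidden indices have $\ell_j\le\rho^2/2$ with respect to the first $q-1$ readings.
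\end{lemma}
\begin{proof}
Write $p=p_\alpha<1$ and $z=\lambda_\alpha^2\ell_j$, so that $z<1/p$. Revealing $A_j$ multiplies $\det\tilde\Sigma$ by $1+(A_j-p)z$. The expected change of $\log\det\tilde\Sigma$ is
\begin{equation}
p\log(1+(1-p)z)+(1-p)\log(1-pz)\le-\tfrac12(1-p)p^2z^2\le-c\rho^4,
\end{equation}
as one sees by differentiating twice in $z$. Because $\Sigma_0\preceq\tilde\Sigma\preceq e^{CL}\Sigma_0$, the logarithm stays in an interval of length $CQL$. Whatever the past, the expected number of further revelations for this reading is thus at most $CQL\rho^{-4}=CLQ^{37}$. By equation~(\ref{eq:repeat}) there are more than $Q^{40}$ with probability at most $Ce^{-cQ^3/L}$.

For the second claim, restrict to the first $q-1$ readings. Choose coordinates in which their matrix $\tilde\Sigma$ is the identity when the revelations for the $q$th reading begin. At that moment all hidden indices satisfy $|wu_j|^2\le\rho^2/4$, and these numbers sum to at most $Cq$. Each entry of $\tilde\Sigma$ then evolves as a martingale. Its increment on revealing $j$ is at most $C|wu_j|^2$ in size, and the squares of these bounds sum to at most $Cq\rho^2$. By the maximal form of the Azuma-Hoeffding inequality, the probability that any entry ever moves by more than $1/2q$ is at most $2q^2\exp(-c/q^3\rho^2)\le e^{-Q^3}$. Otherwise $\tilde\Sigma\succeq\frac12\mathbf 1$ throughout, and no $\ell_j$ more than doubles. Summing over $q$ completes the proof.
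\end{proof}

\subsection{The scheme reproduces the network}
\label{sec:proof}
\begin{proof}[Proof of theorem~\ref{thm:main}]
Consider a reference run, which first draws all $\omega_i$ and then answers every request for a reading or a bit truthfully. By lemma~\ref{lem:safe} it returns the true raster outside an exceptional event. Each request is determined by the earlier answers, and is then a fixed function of a single $\omega_i$. The $\omega_i$ are independent. Hence the next answer, given all earlier ones, is distributed as if the raster computed so far and the requests of that neuron had been fixed in advance, and only its own answers were given.

Call a history \emph{regular} if for every neuron the bounds of corollary~\ref{cor:readings} and lemma~\ref{lem:reveal} hold so far, and its readings satisfy $|X|\le Q^2$ under the bits currently revealed.

We check that the reference run stays regular. For a fixed raster and list, the order of the revelations depends only on the bits. At each of the at most $N+Q$ stages, equation~(\ref{eq:tail}) applies to every coordinate of $X$ conditionally on the revealed bits. The condition on its coefficients holds in case (S) by lightness, and in case (D) because the coordinate has variance one and $w\le C\sigma_\alpha$. Thus $\Prob(|X|>Q^2)\le CQe^{-cQ^{3/2}}$. There are at most $e^{CQL}$ lists, and $QL\le Q^{9/8}$. We can therefore sum this bound and that of lemma~\ref{lem:reveal} over all lists, stages and neurons, and apply lemma~\ref{lem:force}. Together with corollary~\ref{cor:readings}, this gives regularity outside a bounded number of exceptional events.

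The algorithm runs the same scheme, but draws each answer by rejection. Suppose that the history is regular.

For a reading, the list is light. Since $R$ is triangular, the earlier readings fix $x_1,\dots,x_{q-1}$, and the conditional density of $x_q$ is proportional to $e^{-x_q^2/2}U(x)$. We propose a standard normal $x_q$, reject it if $|x_q|>Q^2$, and otherwise accept it with probability $\hat U/2$. By lemma~\ref{lem:density} the result is within total variation distance $Ce^{-Q}$ of the true answer conditioned on $|x_q|\le Q^2$.

For a bit $A_j$, let $R_a$, $x_a$ and $U_a$ refer to the first $q-1$ readings after setting $A_j=a$. The conditional probability of $a\in\{0,1\}$ is proportional to
\begin{equation}
\Prob(A_j=a)\,|\det R_a|^{-1}G(x_a)\,U_a(x_a).
\label{eq:bit}
\end{equation}
Setting the bit changes $\tilde\Sigma$ and $\Sigma$ by a factor $1+O(\rho^2)$ as quadratic forms, and moves the standardized mean by $O(\rho)$. For both values of $a$ the shorter list is therefore light and $|x_a|\le2Q^2$. We propose $a$ according to equation~(\ref{eq:bit}) without its last factor, and accept with probability $\hat U_a/2$. The error is again at most $Ce^{-Q}$. For $q=1$ the bit is drawn directly.

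Each trial succeeds with probability at least $1/5$, and we allow $Q$ trials per answer. At every regular history the two runs can thus be coupled so that they give the same answer, unless the reference run becomes irregular or an event of probability $Ce^{-cQ}$ occurs. There are at most $N\Lambda^C$ answers. The algorithm therefore returns the true raster of the reference run except with probability
\begin{equation}
Ce^{-2L}+N\Lambda^Ce^{-cQ}\le e^{-L}\le\delta .
\end{equation}
On a regular history each answer costs $\Lambda^C$ operations, and the range trees and sweeps cost $N\Lambda^C$ in total. If a step fails or this budget is exceeded, we stop with an arbitrary output.
\end{proof}

In case (D) the noise enters the cost only through its logarithm. This allows us to remove it. The following corollary covers the exponential and double exponential currents of \cite{Hines,Elburg}, with their time constants in any order.

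\begin{corollary}
\label{cor:noisefree}
The conclusion of theorem~\ref{thm:main} holds in case {\rm(D)} with $\eta=0$, provided that every $g_\alpha$ is positive on $(0,\infty)$. The conditions on $\eta$ in equation~(\ref{eq:L}) are then replaced by two others: $w\ge e^{-L}$, and in the uncoupled network no potential comes within $e^{-L}$ of the threshold at a tick.
\end{corollary}
\begin{proof}
Fix a raster, a neuron $i$, its bits and a tick $t>r_i$. Suppose that a spike has arrived before $t$ through an existing connection $j$. By positivity, the coefficient of $W_{ij}$ in $F_i(t)$ is at least the contribution of the current during $(t-h,t)$, which is at least $ch^{\nu_\alpha}e^{-CT}$. So $F_i(t)$ is normal with standard deviation at least $e^{-C\Lambda}$. By lemma~\ref{lem:force} there is a constant $C_1\ge1$ such that, outside an exceptional event, all these potentials differ from $1$ by at least $e^{-C_1\Lambda}$. A neuron that has received no such spike follows its uncoupled trajectory, for which this holds by assumption.

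Now add noise with $\eta=e^{-(C_1+2)\Lambda}$. Outside another exceptional event all noise integrals between ticks, including the factor $\eta$, are smaller than $e^{-C_1\Lambda}$. By induction over the ticks, the two networks have the same raster. We apply theorem~\ref{thm:main} to the noisy network, with $\delta/2$ for $\delta$ and $(C_1+2)\Lambda$ for $L$.
\end{proof}

The second corollary concerns the scaling of balanced networks \cite{Vreeswijk}.

\begin{corollary}
\label{cor:balanced}
Let $W_{ij}=J_\alpha/\sqrt K$ with probability $K/N$ and $W_{ij}=0$ otherwise, where the $J_\alpha$ and $\eta>0$ are fixed. Then the conclusion of theorem~\ref{thm:main} holds for all $1\le K\le N$, with $C$ independent of $K$.
\end{corollary}
\begin{proof}
Take $w=\max|J_\alpha|/\sqrt K$. If $\eta\ge w\Lambda^{80}$ we are in case (S). Otherwise $K\le C\Lambda^{160}$. Outside an exceptional event each neuron then has at most $C(K+L)$ synapses, and we draw them all by sampling the geometric gaps between their indices. Given these weights, we run the scheme with the actual weights in the prediction and with $\epsilon(I)=\eta\sqrt\Delta$. Sections~\ref{sec:safe} and \ref{sec:near} apply with the noise as the only source. A prediction has at most $C(K+L)$ pieces and is classified directly. The readings are jointly normal and are drawn by Gaussian conditioning.
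\end{proof}

\subsection{Summary}
With high probability the margins cover the effect of all undelivered events, so that no spike is missed. The near-miss lemma limits each neuron to $\Lambda^8$ readings, and one sweep accounts for the mean input to a whole population. The readings are drawn from a normal proposal with a random correction, in case (D) after a few connections have been revealed. In the theorem no weight is ever generated, although the spike trains are distributed, up to $\delta$, as those of a network with one fixed set of weights.

\section{Discussion}
\label{sec:discussion}
For the random networks treated here, the number of synaptic events is not a lower bound on the cost of simulation. The idea behind the Carnevale-Hines scheme, that a neuron need not be examined while it cannot fire, remains usable while input keeps arriving. The deterministic bound on the trajectory is replaced by a statistical one, and this also removes the need for excitation to decay faster than inhibition.

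The result concerns the growth of the cost with $N$, and we claim no speedup at present network sizes. The exponents, including the one in the noise condition of case (S), are large, and we have not tried to reduce them. The cost grows faster than linearly with the duration, because each reading is conditioned on all earlier ones. We have counted operations on exact real numbers and have not analyzed rounding errors. The reference model has spike times on a clock. This clock can be refined at polylogarithmic cost, but we have not studied the convergence of the model itself as $h\to0$. The natural case for a first implementation is $p_\alpha=1$, where the readings are exactly normal and neither rejection nor revelation is needed.

Randomness of the weights and linearity of the subthreshold dynamics are both used in an essential way. The scheme does not apply to a measured connectivity matrix, and our proof does not cover plastic or conductance-based synapses. The nearest open case is a sparse network without noise. There the number of potential connections that matter to a reading grows like $1/p_\alpha$, so they can no longer be revealed one at a time. A way to reveal them in bulk would be a first step toward closing the gap between our two cases.

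\end{document}
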